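# Unlimited Key Storage Can Destabilize Tandem Queue Decomposition in Quantum Key Distribution Networks at Arbitrarily Low Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the throughput guarantee of the Tandem Queue Decomposition (TQD) policy for Quantum Key Distribution (QKD) networks extends, and show that saving unused keys can destroy it. For every $\rho\in(0,1)$ we construct two directed unicast networks, with bounded i.i.d. inputs and traffic at most a fraction $\rho$ of capacity, on which TQD with unlimited key banks and fewest-hop tie-breaking is unstable. Starting from the empty state, the backlog grows linearly on every sample path. In the first network, the router reads the actual content of the key banks and packets are encrypted in order of arrival. Every work-conserving forwarding rule then fails, including the nearest-to-origin rule for which optimality was claimed. In the second network, FIFO forwarding fails even if keys are debited when a route is chosen. By contrast, TQD with FIFO queues is throughput-optimal for unicast traffic if the router debits keys in this way and caps its count of stored keys. In particular, discarding all unused keys stabilizes both examples under FIFO.

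**Index Terms:** Quantum key distribution, key storage, instability, FIFO networks.

## I. Introduction

A trusted-node QKD network protects a packet by encrypting it afresh on every hop. Crossing a link therefore takes a transmission opportunity and a secret key. An unused transmission opportunity is lost, but an unused key can be saved in a key bank.

Akhtar, Krishnakumar, Vishnu and Sinha [1] proposed the TQD policy for such networks. It keeps one virtual queue for each resource of each link and routes packets along paths of least virtual backlog. Their algorithm offers FIFO and Extended Nearest-to-Origin (ENTO) as forwarding rules. Their optimality argument uses ENTO and places no condition on the order of encryption. In contrast to Zhou et al. [2], they deliberately leave the banks unbounded, reasoning that spare keys can only help.

It is natural to hope that the guarantee extends to FIFO, or at least that FIFO retains some fixed fraction of the capacity region. We show that it retains no fixed fraction, and that stored keys are the cause. If the router reads the banks as the algorithm describes, even the guarantee for ENTO fails.

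*Related work.* TQD builds on the Universal Max-Weight policy of Sinha and Modiano [3], whose analysis of ENTO follows Gamarnik [4]. Bramson [5] showed that FIFO networks can be unstable at arbitrarily low load when mean service times depend on the class. He also showed that FIFO networks of Kelly type, where they do not, are stable under fixed routing [6]. Packets of equal size, as in [1], give a network of Kelly type.

For equal packets, an adversary who times the injections can destabilize FIFO [7]. This is possible at arbitrarily low rates [8], and there are examples in which no choice of routes helps [9]. Bramson, D'Auria and Walton [10] proved instability of MaxWeight scheduling in multihop switched networks. Bhambay, Vasantam and Walton [11] showed that MaxWeight can lose throughput in the presence of entanglement memories. Our examples have equal packets, i.i.d. inputs, no scheduling constraints between links, and keys that never expire. The harmful timing is produced by the routing policy itself.

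We borrow three ideas. Alternating phases of growing length are standard in instability proofs [5], [7]. Gamarnik and Katz [12] built counters and logic out of queues. Our oscillator follows the three-stage inhibition cycle of Elowitz and Leibler [13].

*Our contributions.* The main result, Theorem 1, combines two constructions. The first is a clock in which three key banks fill and drain in turn, with geometrically growing period. The second is a pair of five-link rings whose backlog is amplified by a factor close to $4/3$ whenever the traffic switches between two patterns, neither of which overloads a link. The clock makes TQD perform these switches.

Theorem 2 gives matching repairs, obtained by adapting the arguments of [3], [4] and [6]. The table summarizes both theorems for unicast traffic. A *ledger* is a count of stored keys that is debited when a route is chosen. The banks are unlimited in the first four rows.

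| Router reads | Encryption order | Forwarding order | Outcome |
|---|---|---|---|
| the bank | FIFO | any | can be unstable at any load bound (Thm. 1a) |
| the bank or an uncapped ledger | any | FIFO | can be unstable at any load bound (Thm. 1b) |
| the bank | ENTO | ENTO | throughput-optimal (Thm. 2a) |
| a ledger | any | ENTO | throughput-optimal ([1], Thm. 2a) |
| a capped ledger | FIFO | FIFO | throughput-optimal (Thm. 2b) |

The unstable networks are directed, and their inputs fluctuate only slightly about their means. They use fewest-hop tie-breaking, a choice that [1] leaves open. The fraction of traffic left undelivered is a small constant, which we do not optimize.

Section II fixes the model and Section III states the theorems. Section IV builds the networks and Section V proves their instability. Section VI proves the positive results, and Section VII concludes.

## II. System Model and Problem Formulation

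### A. Network and Traffic Model

Time is slotted and the network is a directed graph. Link $e$ can transmit $\gamma_e>0$ packets per slot. It generates $K_e(t)$ keys in slot $t$, with mean $\eta_e>0$, and one key encrypts one packet. Each class $c$ has one source, one destination and arrival rate $\lambda^{(c)}$, and may use any path between them. The arrival and key processes are independent of one another, bounded, integer-valued and i.i.d. over slots. The system starts empty.

Let $\Lambda$ be the set of rate vectors that can be routed as a multicommodity flow with capacities $\min(\gamma_e,\eta_e)$. No hop-by-hop routing policy supports a vector outside $\Lambda$ [1, Theorem 1].

Let $U(t)$ be the number of packets that have arrived but are undelivered at time $t$. By the law of large numbers, a policy supports $\lambda$ in the sense of [1] exactly when $U(t)/t\to0$ almost surely. It is *throughput-optimal* if it supports every $\lambda\in\operatorname{int}\Lambda$.

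### B. The TQD Policy

Link $e$ has a queue $X_e$ of packets awaiting encryption, a queue $Y_e$ of packets awaiting transmission, and two counters $\tilde X_e,\tilde Y_e$. Its *weight* is $\tilde X_e+\tilde Y_e$. Slot $t$ proceeds as follows.

1. Each new packet receives a path of minimum weight and joins the queue $X_e$ of its first link. Ties are broken by fewest hops, and then by a fixed order. Let $A_e(t)$ be the number of new packets whose path contains $e$.
2. Fresh keys enter the banks. As many packets as possible are encrypted and move from $X_e$ to $Y_e$.
3. As many packets as possible, up to $\gamma_e$, leave $Y_e$. They reach their next link at the start of slot $t+1$.
4. The counters are updated by

$$
\begin{aligned}
\tilde X_e(t+1)&=\big(\tilde X_e(t)+A_e(t)-\kappa_e(t)\big)^+,\\
\tilde Y_e(t+1)&=\big(\tilde Y_e(t)+A_e(t)-\gamma_e\big)^+ .
\end{aligned}\tag{1}
$$

Thus all service is work-conserving. FIFO serves packets in order of arrival at the queue, with ties within a slot broken arbitrarily. ENTO prefers packets that have crossed fewer links.

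### C. Accounting for Stored Keys

We distinguish two meanings of the number $\kappa_e(t)$ of available keys.

**Definition 1 (Bank accounting).** $\kappa_e(t)=K_e(t)+k_e(t)$, where $k_e(t)$ is the number of keys left in the bank from earlier slots.

**Definition 2 (Ledger accounting with cap $B\le\infty$).** $\kappa_e(t)=K_e(t)+\tilde k_e(t)$, where $\tilde k_e(0)=0$ and
$$\tilde k_e(t+1)=\min\big\{B,\ (\kappa_e(t)-\tilde X_e(t)-A_e(t))^+\big\}.$$

The description of TQD in [1] corresponds to Definition 1. Its analysis uses the relations $\tilde X_ek_e=0$ and $X_e\le\tilde X_e$, which are valid if $k_e$ is read as an uncapped ledger. We treat both readings. The variant of [1] without key storage has $B=0$ and banks of size zero.

## III. Limits of the Throughput Guarantee

**Theorem 1 (Instability).** *There is an absolute constant $c_0>0$ with the following property. For every $\rho\in(0,1)$ there are directed unicast networks $\mathcal G_{\rm key}$ and $\mathcal G_{\rm link}$, with non-constant bounded i.i.d. inputs and $\lambda\in\rho\operatorname{int}\Lambda$, on which TQD with unlimited banks and fewest-hop tie-breaking satisfies*
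$$\liminf_{t\to\infty}\frac{U(t)}t\ \ge\ c_0\sum_c\lambda^{(c)}$$
*on every sample path. This holds*

*(a) on $\mathcal G_{\rm key}$, with bank accounting, FIFO encryption and any forwarding order;*

*(b) on $\mathcal G_{\rm link}$, with bank accounting or an uncapped ledger, any encryption order and FIFO forwarding.*

**Theorem 2 (Repairs).** *For unicast traffic on any network, TQD is throughput-optimal in each of the following cases.*

*(a) The banks are unlimited, forwarding is ENTO, and either encryption is also ENTO or ledger accounting is used.*

*(b) Ledger accounting with a finite cap is used, and both orders are FIFO. The banks may have any size, from zero to unlimited.*

Theorem 1(a) contradicts the optimality claim of [1] under Definition 1. Under Definition 2 that claim stands for ENTO, and Theorem 1(b) shows that it cannot be extended to FIFO.

## IV. Designing the Unstable Networks

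Let $L$ be a large odd constant and let $H\ge L^2$ be an integer. Only $H$ will depend on $\rho$. The constants hidden in $O(\cdot)$ are absolute and do not depend on $L$ or $H$.

We measure packets and keys in units of $L$, so $\sigma=1/L$ is a single packet. An arrival or key process has *size* $x$ if it is uniform on $\{x-\sigma,x,x+\sigma\}$. The instability proof uses only that its values lie in $[x-\sigma,x+\sigma]$.

A *wide* link has capacity $H$ and a key process of size $H$. A *narrow* link has one of these two numbers reduced, as specified below, and has its own two end nodes. A link is *open* in a slot if its weight is zero, and *closed* otherwise. We give every class one or two *planned routes*, written as sequences of narrow links. Subsection D turns these into a graph.

### A. Relays

A *relay* watches a narrow link $e$ and has a *hold time* $L'\in\{L,2L\}$. Its links are a *trigger* $g$ of capacity $25L'+1+\sigma$ and *gates* $h_1,\dots,h_m$ of capacity $25$. It has two classes.

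| Class | Size | First route | Second route |
|---|---|---|---|
| sensor | $4\sigma$ | $(e)$ | $(g)$ |
| driver | $25L'+1$ | $(g)$ | $(h_1,\dots,h_m)$ |

Each gate will be used by exactly one further class, of size at most $21$. A relay turns a brief closure of $e$ into a long closure of its gates.

### B. The Clock

There are three *clock links* $e_j$, $j\in\mathbb Z_3$, with key processes of size $11$. Relay $j$ watches $e_j$ and has six gates. The hold times are $L_1=L$ and $L_0=L_2=2L$. The *loader* of $e_j$ is a class of size $21$ whose planned route is $e_j$ followed by the first gate of relay $j+1$.

### C. The Rings

There are ten *ring links* $a_i,b_i$, $i\in\mathbb Z_5$, and two families of five *data classes*, each of size $1$. Their planned routes are
$$
\begin{aligned}
AB_i&:\ (\text{a gate of relay }1,\ \text{a gate of relay }2,\ a_i,\ a_{i+1},\ b_{2i},\ b_{2i+1}),\\
BA_i&:\ (\text{a gate of relay }0,\ b_i,\ b_{i+1},\ a_{2i},\ a_{2i+1}).
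\end{aligned}
$$
The five remaining gates of each clock relay go to different data classes. Every ring link lies on exactly two routes of each family.

The two networks differ in the resource that limits the rings.

- In $\mathcal G_{\rm link}$, each ring link has capacity $2+8\sigma$.
- In $\mathcal G_{\rm key}$, each ring link $e$ has a key process of size $2+8\sigma$. It is watched by its own relay, which has one gate $h$ and hold time $L$. It also has a *loader* of size $3$ with planned route $(e,h)$.

### D. Wiring

The source of a sensor or loader is the tail of its link $e$. All other sources, and all destinations, are new nodes. Along each planned route we join consecutive elements (source, narrow links, destination) by an *arc*, meaning a directed path of new wide links. No arc is needed when the source is already the tail of the first link. Routes that need the same connection share one arc.

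Arcs on a driver's second route have length $5$. The *cross arcs*, which lead from one ring to the other, have length $\ell=L^2$. All other arcs have length $1$.

Finally, each class gets a private *bypass*: a path of new wide links from its source to its destination, one hop longer than its last planned route. The bypasses alone can carry every rate vector with entries at most $H$. Hence $\lambda\in\rho\operatorname{int}\Lambda$ once $H>\max_c\lambda^{(c)}/\rho$.

## V. Dynamics of TQD and Proof of Instability

Throughout this section we work in either case of Theorem 1, on an arbitrary sample path.

### A. Routes and Relays

**Lemma 1.** *In each slot, every class takes the first of its planned routes on which all links are open. If there is none, it takes its bypass.*

*Proof.* The total arrivals per slot are $O(L)$, so the counter of any resource of size $H$ stays at zero. Every bypass therefore has weight zero, and TQD chooses a path of open links with fewest hops. First routes are shorter than second routes, and both are shorter than the bypass. It remains to show that any other path is longer than the bypass.

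Sensors, loaders and drivers have no other simple paths:

- A trigger is entered only from its driver's source and from the tail of the watched link. The driver cannot reach that tail.
- A loader's gate is entered only from the loader's link and from a driver's source.
- A driver that leaves its chain of gates cannot return to it.

Now consider a path of class $AB_i$ other than the bypass. Suppose it uses $x$ arcs between gates of the same relay, $y$ arcs within rings and $z$ cross arcs. Its length is a fixed number plus $6x+2y+(\ell+1)z$, and $z$ is odd. The planned route has $(x,y,z)=(0,2,1)$. Any path with $x\ge1$ or $z\ge3$ is at least two hops longer.

If $x=0$ and $z=1$, the path leaves the first ring from some $a_{i+r}$ with $0\le r\le4$, and lands at $b_{2i+2r-2}$. Then $y=r+((3-2r)\bmod5)$, which equals $3,2,6,5,4$ for $r=0,\dots,4$. The case $r=1$ is the planned route, and the others are at least two hops longer. The same count applies to $BA_i$. ∎

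In particular, nothing is routed over a closed link.

**Lemma 2.** *Consider a relay that watches $e$ and has hold time $L'$.*

*(i) The trigger is closed in slot $t+1$ if and only if, in slot $t$, it is open and $e$ is closed.*

*(ii) The gates open and close together. If they are open in slot $t$, they close in slot $t+1$ if and only if the trigger is closed in slot $t$. They then stay closed for exactly $L'$ slots, which we call a hold.*

*(iii) If $e$ is closed in slot $t$, the gates are closed in at least one of the slots $t,t+1,t+2$.*

*(iv) If $e$ is open on $[s,t]$, the trigger is open on $[s+1,t+1]$ and the gates are open on $[s+L'+1,t+2]$.*

*Proof.* An open trigger receives the driver's batch, which fits its capacity. If $e$ is closed it also receives the sensor's batch, and the total exceeds the capacity by between $\sigma$ and $5\sigma$. This excess clears in one slot, proving (i).

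Without the driver, a gate receives less than $25$ units and stays open. With the driver, its counter jumps to a value strictly between $25(L'-1)$ and $25L'$, whether or not its other class is present. The counter then falls by $25$ per slot. This proves (ii). Parts (iii) and (iv) follow from (i) and (ii). ∎

Every packet that uses a clock link $e_j$ starts at its tail. Hence $X_{e_j}=\tilde X_{e_j}$, and the bank equals the uncapped ledger. Let $S_j(t)$ be the keys generated at $e_j$ before slot $t$, minus the packets routed over it before slot $t$. Then $e_j$ is closed exactly when $S_j(t)<0$. Up to an error of at most $7\sigma$,
$$
S_j(t+1)-S_j(t)=
\begin{cases}
-10,& e_j\text{ and the gates of relay }j+1\text{ are open},\\
+11,&\text{otherwise.}
\end{cases}\tag{2}
$$
In particular, $S_j\ge-10-7\sigma$ at all times.

**Lemma 3.** *In $\mathcal G_{\rm key}$, the bank of each ring link always holds $O(L)$ units. In both networks, no packet ever waits for a resource of size $H$.*

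*Proof.* At a ring link of $\mathcal G_{\rm key}$ we always have $\tilde X_e+A_e<8$. So if $k_e\ge8$ throughout $[s,t]$, then $e$ is open on $[s+1,t+1]$. By Lemma 2(iv), its loader uses $e$ in every slot of $[s+L+2,t]$. The loader's packets join $X_e$ at once and outnumber the fresh keys, so the bank shrinks in these slots. Since it grows by less than $3$ per slot, it is always $O(L)$.

It follows that every narrow link emits $O(L)$ units per slot. An arc carries the output of one narrow link or the arrivals at one source, and each narrow link has $O(1)$ incoming arcs. By induction on time, every link receives $O(L)\le H-\sigma$ units per slot. ∎

### B. The Clock Oscillates with Growing Period

**Lemma 4.** *There are slots $\tau_0<\tau_1<\cdots$ whose gaps $T_n=\tau_{n+1}-\tau_n$ satisfy $\tau_0,T_0=O(L)$ and*
$$1.09\,T_n\le T_{n+1}\le1.102\,T_n+O(L).\tag{3}$$
*In all but $O(T_n/L+L)$ slots of phase $n$, the interval $[\tau_n,\tau_{n+1})$, the gates of relay $n\bmod3$ are closed and those of the other two clock relays are open.*

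*Proof.* Write $j=n\bmod 3$. We maintain the following invariant.

> In slot $\tau_n$, link $e_j$ is closed, and the triggers and gates of relays $j$ and $j+1$ are open. Moreover, $s_n:=S_{j+1}(\tau_n)\ge20.5L$ and $S_{j-1}(\tau_n)=O(L)$.

*Start.* By (2) and Lemma 2, each $S_j$ takes the values $-10,1,-9,2$ in slots $1,2,3,4$, up to $O(\sigma)$. The triggers are closed in slots $2$ and $4$, and relay $j$ holds during $[3,L_j+2]$. No further hold begins until a clock link closes again.

Thus $S_0$ climbs to $11L+O(1)$ and then falls. It becomes negative at a slot $\tau_0=2.1L+O(1)$. Meanwhile $S_1$ and $S_2$ climb to $22L+O(1)$, and both equal $21L+O(1)$ at $\tau_0$. This gives the invariant for $n=0$.

*Step.* Let $\tau_{n+1}$ be the first slot after $\tau_n$ in which $e_{j+1}$ is closed. We show below that it is finite. By (2),
$$T_n\ge s_n/(10+7\sigma)\ge2.04L.\tag{4}$$
On $[\tau_n,\tau_{n+1}]$ the three relays behave as follows.

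1. *Relay $j+1$ keeps its trigger and gates open*, by Lemma 2. Hence $S_j$ falls whenever it is nonnegative. So $S_j\le12$, and $e_j$ is closed at least once in any three consecutive slots.

2. *Relay $j$ holds almost continuously.* A hold begins at $\tau_n+2$. By Lemma 2(iii), its gates are never open in five consecutive slots. They are therefore open in only $O(T_n/L)$ slots.

3. *Relay $j-1$ stops holding.* By (2), $S_{j-1}(\tau_n+3)>0$. Each hold of relay $j$ adds at least $10L$ to $S_{j-1}$, and each gap between holds removes at most $41$. So $e_{j-1}$ is open from $\tau_n+3$ on. By Lemma 2(iv), the trigger and gates of relay $j-1$ are open from $\tau_n+2L+4$ on.

Since $j-1=j+2$ in $\mathbb Z_3$, item 3 shows that $S_{j+1}$ falls in every slot of the phase from $\tau_n+2L+4$ on. Hence $\tau_{n+1}$ is finite and
$$T_n\le s_n/(10-7\sigma)+O(L).\tag{5}$$
Item 2 and (2) show that $s_{n+1}=S_{j-1}(\tau_{n+1})$ satisfies
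$$(11-O(1/L))\,T_n\le s_{n+1}\le(11+7\sigma)T_n+O(L).\tag{6}$$
By (4) and (6), $s_{n+1}\ge s_n$. Items 1 and 3 give the rest of the invariant at $\tau_{n+1}$. Inequalities (4)–(6) give (3), and items 1–3 give the last assertion. ∎

### C. Arrivals and Service at the Rings

A *round* consists of phases $3m,3m+1,3m+2$. We call family $AB$ *active* in the first of these phases, and family $BA$ active in the other two.

Consider a round of length $T\ge L^2$. By (3), it has three properties:

- it ends by time $O(T)$;
- it is at most $1.4$ times as long as the previous round;
- each family is active in it for at least $T/4$ slots.

Put $\Delta=T/L$, so that $L\le\Delta$. A ring link *serves* a packet when it transmits it.

**Lemma 5.** *For every interval $I$ in such a round, the following hold.*

*(i) The amount of any data class that reaches its first ring link during $I$ equals the number of its active slots in $I$, up to $O(\Delta)$.*

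*(ii) Each ring link serves data packets in order of arrival. During $I$ it serves at most $2|I|+O(\Delta)$ units of data. It serves at least $2|I|-O(\Delta)$ if data is left waiting at the end of every slot of $I$.*

*Proof.* Call a slot *exceptional* if the clock gates are not as described in Lemma 4. The round has $O(\Delta)$ exceptional slots.

*Ring links are rarely closed.* A closure of a ring link $e$ lasts at most three slots. One family and the sensor together bring at most $2+7\sigma$ units, which cannot close $e$. So if $e$ is open in slot $t$ and closed in slot $t+1$, then either $t$ is exceptional or the loader of $e$ used it in slot $t$.

In the second case the loader's gate was open in slot $t$. By Lemma 2(iii), a hold of that gate begins within three slots. Holds begin at least $L$ slots apart, so this case occurs $O(\Delta)$ times between time $0$ and the end of the round. Hence $e$ is closed in $O(\Delta)$ slots of the round.

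*Part (i).* By Lemma 1, a data class takes its planned route in all but $O(\Delta)$ of its active slots, and in only $O(\Delta)$ other slots. Fluctuations in its batches contribute at most $\sigma T=\Delta$. It remains to show that only $O(L)$ units are ever between the data sources and the rings.

The counter of a gate is $O(L)$. By (1), at most $25|I'|+O(L)$ units are routed over it in any interval $I'$. Order the eighteen clock gates by relay number and then by position. Every planned route meets them in increasing order.

Suppose that all earlier gates always hold $O(L)$ units. The traffic on its way to the next gate lies at those gates, on arcs of length at most $5$, or at a clock link, so it amounts to $O(L)$. That gate therefore physically receives at most $25|I'|+O(L)$ units in any $I'$. Being work-conserving, it too holds $O(L)$ units. Induction over the eighteen gates proves (i).

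*Part (ii).* In $\mathcal G_{\rm link}$ this is immediate. In $\mathcal G_{\rm key}$, a packet is transmitted in the slot in which it is encrypted, so service is FIFO. The upper bound follows from the bound on the bank in Lemma 3.

For the lower bound, extend $I$ backward to the longest interval $I'$ such that $X_e$ is nonempty at the end of each of its slots. Every packet served in $I$ arrived during $I'$. The sensor contributes at most $5\sigma|I'|=O(\Delta)$ units.

After the first slot of $I'$ the bank is empty, so each use of $e$ by the loader closes $e$. We counted $O(\Delta)$ such events above. All keys generated in $I$, at least $2|I|$ units, are spent during $I$, and only $O(\Delta)$ units go to non-data packets. ∎

Let $Q_e(t)$ be the amount of data at ring link $e$ at the start of slot $t$, including new arrivals. Part (ii) has the following consequence, as long as the round lasts:
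$$\text{a data packet at } e \text{ in slot } t \text{ leaves within } \tfrac12Q_e(t)+O(\Delta)\text{ slots.}\tag{7}$$

### D. Each Switch Amplifies the Backlog

Consider the data packets that have reached their first ring link by the start of slot $t$. The *debt* $D_A(t)$ is the total number of services, in our units, that they still need from the links $a_i$. Define $D_B(t)$ likewise for the links $b_i$.

Each packet entering the rings adds two services to each debt. Data enters at rate $5$, and each ring serves at rate at most $10$. So by Lemma 5, for $t\le t'$ in one round, endpoints included,
$$D_A(t')\ge D_A(t)-O(\Delta),\qquad D_B(t')\ge D_B(t)-O(\Delta).\tag{8}$$

The next lemma makes the following idea precise. Suppose that family $AB$ is active and an amount $Q$ is queued in ring $A$. Under FIFO, half of it is on average at its first ring link, so $D_A\approx\frac32Q$. All of it still needs two services in ring $B$, so $D_B\gtrsim2Q$.

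**Lemma 6.** *Let $0<\delta\le1/40$. Consider a round with $\ell\le\delta T$, and suppose that the largest value $M$ of $D_A$ or $D_B$ in it satisfies $M\le\delta T$. If $[u,v)$ is the part of the round in which family $AB$ is active, then*
$$D_B(v)\ge\tfrac43D_A(u)+2\ell-O(\delta M+\Delta).$$
*The same holds with $A$ and $B$ exchanged.*

*Proof.* By (7), the packets in the rings at time $u$ leave within $2M+\ell+O(\Delta)\le T/8$ slots. Let $J=[u+\lceil T/8\rceil,v)$, so that $|J|\ge T/9$. By Lemma 5(i), the rings contain only $O(\Delta)$ units of family $BA$ during $J$.

Let $Q=\sum_iQ_{a_i}$. Let $P$ be the amount of family $AB$ at its first ring link, and let $C$ be its amount on cross arcs. The arcs within the rings hold $O(\Delta)$ units. Hence on $J$,
$$D_A\le Q+P+O(\Delta),\qquad D_B\ge2Q+2C-O(\Delta).\tag{9}$$
A bar will denote an average over $J$.

*Bounding $\bar P$.* Let $\alpha_i(t)$ be the amount of class $AB_i$ that reaches $a_i$ in slot $t$. We sum the waiting times (7), counting separately the packets present at the start of $J$:
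$$
\sum_{t\in J}P(t)\le O(M^2+M\Delta)+\sum_i\sum_{t\in J}\alpha_i(t)\Big(\tfrac12Q_{a_i}(t)+O(\Delta)\Big).
$$
The partial sums of $\alpha_i-1$ are $O(\Delta)$. By Lemma 5 and $M\le T$, the maximum and the total variation of $Q_{a_i}$ on $J$ are both $O(T)$. Summation by parts therefore gives
$$\sum_{t\in J}(\alpha_i(t)-1)Q_{a_i}(t)=O(\Delta T).$$
Dividing by $|J|$, we obtain
$$\bar P\le\tfrac12\bar Q+O(\delta M+\Delta).\tag{10}$$

*Bounding $\bar C$.* In the first $|J|-\ell$ slots of $J$, at least $5(|J|-\ell)-O(\Delta)$ units of family $AB$ enter the rings. All but $M$ of them have left ring $A$ by the end of these slots. Since $\ell,M\le T/40$, at least $|J|$ units spend a full $\ell$ slots of $J$ on a cross arc. Thus $\bar C\ge\ell$.

Combining these bounds with (8) and (9) gives
$$D_A(u)\le\tfrac32\bar Q+O(\delta M+\Delta),\qquad D_B(v)\ge2\bar Q+2\ell-O(\Delta).$$
Eliminating $\bar Q$ proves the lemma. The argument is symmetric in $A$ and $B$. ∎

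### E. Proof of Theorem 1

Put $Z=\max(D_A,\frac34D_B)$. Consider a round $[u,w)$ with $\delta T\ge\ell$, in which the active family changes at $v$. By (8),
$$M\le\tfrac43Z(w)+O(\Delta).\tag{11}$$

Suppose first that $M\le\delta T$. Lemma 6 and (8) give $D_B(v)\ge\frac43Z(u)-O(\delta M+\Delta)$. A second application of Lemma 6 gives
$$Z(w)\ge D_A(w)\ge\tfrac{16}9Z(u)+2\ell-O(\delta M+\Delta).$$
Substitute (11), and fix $\delta$ as a small enough absolute constant. Then $Z(w)\ge1.7Z(u)+\ell-O(\Delta)$.

If instead $M>\delta T$, we use (11) directly. In both cases,
$$Z(w)\ge\min\big\{1.7Z(u)+\ell,\ 0.75\,\delta T\big\}-O(T/L).\tag{12}$$

Now fix $L$ large compared with $1/\delta$. We claim that $Z(w)\ge\delta T/2$ for every round with $\delta T\ge\ell$.

For the first such round, the previous round was shorter than $\ell/\delta$. Hence $\ell\ge\delta T/1.4$, and (12) proves the claim. For each later round, induction gives $Z(u)\ge\delta T/2.8$. Hence $1.7Z(u)\ge0.6\,\delta T$, and (12) proves the claim again.

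By (8), $Z(t)\ge\delta T/3$ throughout each of these later rounds, while $t=O(T)$. A packet contributes at most two services to each debt, so $U(t)\ge Z(t)/2=\Omega(\delta t)$. The total arrival rate is $O(L)$, and neither $\delta$ nor $L$ depends on $\rho$. This proves Theorem 1. ∎

*Discussion.* All virtual queues stay bounded in both examples, so the router sees no sign of the growing backlog. In $\mathcal G_{\rm key}$ the backlog accumulates in the encryption queues of the rings. The inequality $X_e\le\tilde X_e$ of [1] thus fails under bank accounting by an amount linear in $t$. The reason is that (1) credits a stored key again in every slot until a packet arrives to consume it.

## VI. Restoring Throughput-Optimality

We now prove Theorem 2. Let $\lambda\in\operatorname{int}\Lambda$, and write $|\tilde Q|=\sum_e(\tilde X_e+\tilde Y_e)$.

The proof of [1, Theorem 2] shows that $\sum_e(\tilde X_e^2+\tilde Y_e^2)$ has conditional drift at most $b-\epsilon|\tilde Q(t)|$, for some $b,\epsilon>0$. This bound holds under both kinds of accounting. Indeed, it holds when $\kappa_e=K_e$, and a larger $\kappa_e$ only lowers $\tilde X_e(t+1)$. Consequently $\mathbb E\sum_{s\le t}|\tilde Q(s)|$ grows at most linearly in $t$.

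The upward jumps of $|\tilde Q|$ are bounded. So if $|\tilde Q(t)|\ge\beta t$ for some $t\in[2^n,2^{n+1}]$, then the sum of $|\tilde Q|$ up to time $2^{n+1}$ is at least a constant times $\beta^24^n$. Markov's inequality and the Borel–Cantelli lemma give
$$|\tilde Q(t)|=o(t)\quad\text{almost surely.}\tag{13}$$

Under ledger accounting we also have
$$\sum_{s<t}\big(A_e(s)-K_e(s)\big)\le\tilde X_e(t)-\tilde k_e(t)\le \tilde X_e(t).\tag{14}$$
If the bank is unlimited, the number of packets left in $X_e$ is the positive part of cumulative physical arrivals minus cumulative keys. With a ledger, it is therefore $o(t)$ by (13) and (14).

*Proof of Theorem 2(a).* We adapt the induction of [3], [4]. A packet that has crossed $h$ links has *level* $2h$ before its next encryption and level $2h+1$ after it. We show by induction on $q$ that the number of packets of level at most $q$ is $o(t)$.

Encryption queues under ledger accounting have just been handled. Fix any other queue, at a link $e$, and a slot $t$. Let $s\le t$ be the last slot at whose end this queue held no packet of level at most $q$, allowing $s=-1$.

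During $(s,t]$, ENTO devotes all service to such packets. This service is at least $\gamma_e(t-s)$ for $Y_e$, and at least the number of keys generated in $(s,t]$ for $X_e$.

The number of packets routed over $e$ in $(s,t]$ exceeds this service by at most $o(t)$. For $Y_e$ this follows from (1) and (13). For $X_e$ it follows in the same way, because the bank is empty in slots $s+2,\dots,t$, so that $\kappa_e=K_e$ there.

Any other packet of level at most $q$ that joined the queue in $(s,t]$ was in the network at time $s$ with level below $q$. By induction there are $o(t)$ of these, uniformly in $s\le t$. There are finitely many levels, so $U(t)=o(t)$. ∎

*Proof of Theorem 2(b).* The triple $(\tilde X,\tilde Y,\tilde k)$ is a countable Markov chain, and it determines the routes. Since $\tilde k_e\le B$, the drift above is at most $-1$ outside a *finite* set of states. This is the step that fails for an uncapped ledger.

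By Foster's criterion, the chain almost surely enters a positive recurrent class. By the ergodic theorem, the traffic on each route $r$ then has a limiting rate $\lambda_r$, which may depend on the class entered. Equations (1), (13) and (14) give
$$\sum_{r\ni e}\lambda_r\le\min(\gamma_e,\eta_e).$$

Regard $Y_e$ as a FIFO station of rate $\gamma_e$. If the bank of $e$ is finite, regard $X_e$ as a FIFO station of rate $\eta_e$: during a busy period, its service differs from the number of keys generated by a bounded amount. If the bank is unlimited, then $X_e=o(t)$ and this queue can be omitted.

We obtain a FIFO network of Kelly type with convergent input rates and no overloaded station. Lemma 7 in the Appendix gives $U(t)=o(t)$. ∎

## VII. Conclusion

Unlimited key banks give the TQD router unbounded memory. This memory can turn i.i.d. inputs into traffic that changes on ever longer time scales. With FIFO queues and fewest-hop tie-breaking, no positive fraction of the capacity region is then guaranteed on directed networks. For unicast traffic there is a remedy that wastes no keys: store them all, debit them at routing time, and cap the number that the router counts. We have not determined whether the instability also occurs on undirected networks or under every tie-breaking rule.

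## Appendix: Rate Stability of FIFO with Convergent Route Rates

The argument below uses Bramson's entropy function [6]. We include it because our stations may be critically loaded.

**Lemma 7.** *In the FIFO network obtained in the proof of Theorem 2(b), all queues are $o(t)$ almost surely.*

*Proof.* Fix a sample path on which the route rates and key rates converge. Scale time and counts by any sequence tending to infinity. Increments are bounded, so the scaled counts converge along a subsequence to Lipschitz functions. It suffices to show that every such limit has empty queues. Routes with $\lambda_r=0$ can be dropped.

Let $F_{r,i}(t)$ be the amount of route $r$ that has passed its $i$-th station, for $1\le i\le n_r$, and let $F_{r,0}(t)=\lambda_rt$. Station $j$ has rate $\mu_j$ and content $q_j(t)$, with $q_j(0)=0$. It works at full rate when $q_j>0$. Put $\theta_j(t)=t+q_j(t)/\mu_j$, which is nondecreasing and Lipschitz. If $j=j(r,i)$ is the $i$-th station of route $r$, then FIFO gives
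$$F_{r,i}(\theta_j(t))=F_{r,i-1}(t).\tag{15}$$

Let $\phi_r(x)=x\log(x/\lambda_r)$, with $0\log0=0$, and define
$$\mathcal E(t)=\sum_{r,i}\int_t^{\theta_{j(r,i)}(t)}\phi_r\big(F'_{r,i}(s)\big)\,ds .$$
Station $j$ is busy on $(t,\theta_j(t))$. Its departure rates there sum to $\mu_j$, which is at least the sum of its route rates. The log-sum inequality gives $\mathcal E\ge0$. Also, $\mathcal E(0)=0$.

By (15) and a change of variables, the $(r,i)$ term has derivative
$$\phi_r(F'_{r,i-1})-\phi_r(F'_{r,i})-F'_{r,i-1}\log\theta'_j$$
almost everywhere. The first two terms telescope along each route. Where $q_j>0$, the arrival rate at station $j$ is $\mu_j\theta_j'$. Where $q_j=0$, we have $\theta'_j=1$ almost everywhere. Therefore
$$\mathcal E'=-\sum_r\phi_r(F'_{r,n_r})-\sum_j\mu_j\theta_j'\log\theta_j' .$$

Conservation of fluid gives $\sum_r(F'_{r,n_r}-\lambda_r)+\sum_j\mu_j(\theta'_j-1)=0$. Add this identity, and write $\psi(x)=x\log x-x+1\ge0$. Then
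$$\mathcal E'=-\sum_r\lambda_r\,\psi\big(F'_{r,n_r}/\lambda_r\big)-\sum_j\mu_j\,\psi(\theta'_j)\le0 .$$
Hence $\mathcal E\equiv0$. Since $\psi$ vanishes only at $1$, we get $\theta_j'=1$ almost everywhere, and so $q_j\equiv0$. ∎
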